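# The Critical Certainty Factor of Error-Based Decision Tree Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-based pruning, the pruning method of C4.5, charges each leaf of a decision tree a binomial upper confidence bound on its errors. The confidence level is set by a fixed *certainty factor* $\alpha$, although the leaves are fitted to the same data. Experiments show pruned trees that grow linearly with the sample. Whether any fixed $\alpha$ prevents this at all sample sizes has remained open. We show that one does, and that the critical certainty factor for $d$ numeric features is $\exp(-\Theta(\sqrt d))$. If $\ln(1/\alpha)\ge C\sqrt d$, the pruned tree is Bayes consistent and has sublinear size whenever the grown tree contains a consistent pruning of sublinear size. If $\ln(1/\alpha)\le c\sqrt d$, pruning can be inconsistent on pure noise. The default $\alpha=0.25$ already fails with one feature.

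## 1 Introduction

A decision tree learner usually grows a large tree and then prunes it. C4.5 [18] uses the training sample for both steps. It treats the errors in a leaf as a binomial observation and replaces them by an upper confidence bound of level $1-\alpha$. A subtree is collapsed if this lowers the sum of the bounds. The method needs no validation data and is widely used, but Quinlan presented it as a heuristic.

Oates and Jensen [15] observed that the pruned tree often grows linearly with the sample while its accuracy stagnates. Hall et al. [6] replied that a smaller $\alpha$ halts the growth in their experiments. Experiments cannot tell whether it is halted or only postponed. The following example shows why there is reason for doubt.

**Example 1 (Peeling).** A node holds 100 cases, 40 of them from the minority class. With $\alpha=10^{-6}$, Wilson's bound charges about 63 errors for making it a leaf. Now let a subtree cut off the minority cases one at a time. Each singleton costs less than 1, and the remaining pure leaf costs about 16.4. The total is below 57, so the 41 leaves are preferred to a single one, even if the labels are noise.

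An analysis has to deal with three issues:

- **(i1) Selection.** The leaves depend on the labels, so their errors are not binomial.
- **(i2) Fixed confidence.** The level does not depend on the sample size, the depth, or the number of leaves.
- **(i3) Saturation.** A leaf is never charged more than its number of cases. Lowering $\alpha$ cannot make small leaves expensive.

**Contributions.** (1) We prove a finite-sample guarantee on the risk and size of the pruned tree when $\ln(1/\alpha)\ge C\sqrt d$. It holds for every distribution and every growth rule. (2) We show that the order $\sqrt d$ is necessary. (3) For one feature and growth by information gain, we show that the whole learner is inconsistent at $\alpha=0.25$ and universally consistent for every sufficiently small fixed $\alpha$.

## 2 Problem definition

The sample $(X_i,Y_i)_{i\le n}$ is iid on $\mathbb R^d\times\{0,1\}$. Let $\eta(x)=\Pr[Y=1\mid X=x]$ and $\beta=\min\{\eta,1-\eta\}$. The Bayes risk is $R^*=\mathbb E\beta(X)$. We write $R(T)$ and $\hat R(T)$ for the risk and the training error rate of a tree $T$, and $|T|$ for its number of leaves.

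Each internal node tests $x_j\le t$, so each leaf $\ell$ is a box. It holds $n_\ell$ cases, predicts a majority label, and makes $e_\ell\le n_\ell/2$ errors. A tree is *proper* if all $n_\ell\ge1$.

Fix $\alpha\in(0,1/2)$. Let $a=\ln(1/\alpha)$, and let $z$ be the upper $\alpha$-quantile of the standard normal distribution. Let $\omega_b(k,e)$ be the larger root of
$$(\omega-e)^2=b\,\omega(1-\omega/k).$$
Our results hold for each of three versions of the *score* $\psi(k,e)$ of a leaf with $k$ cases and $e$ errors:

- **Exact** [2]: $\psi=kU$, where $\Pr[\mathrm{Bin}(k,U)\le e]=\alpha$.
- **Wilson** [20]: $\psi=\omega_{z^2}(k,e)$.
- **Hybrid**, as in common implementations: the exact score if $e=0$, and $\omega_{z^2}(k,e+\frac12)$ otherwise.

The score of a tree is $W(T)=\sum_\ell\psi(n_\ell,e_\ell)$.

A *growth rule* maps the sample to a proper tree $T_0$. We write $T\preceq T_0$ if $T$ is a pruning of $T_0$, obtained by collapsing subtrees into leaves. Error-based pruning returns a proper tree $\hat T$ that uses only tests from $T_0$ and satisfies
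$$W(\hat T)\le\min_{T\preceq T_0}W(T).\tag{1}$$
By induction, the bottom-up procedure with exact comparisons has these properties, with or without subtree raising. We use nothing else about it.

Pruning needs a good subtree to be available. We call a growth rule *adequate* for a distribution if
$$\min_{T\preceq T_0}\big[(\hat R(T)-R^*)_++|T|/n\big]\to0\quad\text{in probability.}$$
By Lemma 3 in the appendix, this holds whenever some prunings with $o(n)$ leaves are consistent. A certainty factor is *safe* in dimension $d$ if $R(\hat T)\to R^*$ in probability for every distribution and every adequate growth rule. We ask whether safe certainty factors exist, and how small they must be.

## 3 Related work

Esposito et al. [4] and Oates and Jensen [15] document the tendency of error-based pruning to keep too many leaves. Hall et al. [6] study the effect of $\alpha$ empirically. Theoretical explanations of the growth have concentrated on reduced-error pruning, which uses a separate sample [3, 16].

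Other work replaces the score of C4.5 by a penalty designed for a proof. Mansour [12] and Kearns and Mansour [8] use penalties that depend on subtree size. Mansour and McAllester [13] and Scott and Nowak [19] obtain leaf-wise square-root bounds that depend on the depth or description length of a leaf. Leboeuf et al. [11] prune with a growth-function bound. None of these guarantees applies to a score with (i2) and (i3).

Klusowski and Tian [10] prove consistency of trees grown by information gain in additive logistic models. They control complexity by a depth limit and do not analyze error-based pruning. We know of no earlier consistency theorem for error-based pruning at a fixed certainty factor.

## 4 Our analysis

Throughout, $C$ denotes absolute constants that may change from line to line.

### 4.1 Safe certainty factors

We first collect the properties of the score that we need.

**Lemma 1 (Shape of the score).** *Let $a\ge4$, $k\ge1$ and $e\le k/2$. Then*

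1. $\psi(k,e)\le\min\{k,\ e+2\sqrt{ae}+2a\}$,
2. $\psi(k,e)\ge k(1-2k/a)$,
3. $\psi(k,e)\ge e+(\sqrt{ae}+a)/40$ *if* $k\ge a/8$.

*Proof.* See Appendix A.1.

Define the excess error of $T$ on the sample points by
$$\mathcal E(T)=\sum_{i=1}^n\phi_T(X_i),\qquad \phi_T(x)=\Pr[Y\ne T(x)\mid X=x]-\beta(x)\in[0,1].$$

**Theorem 1 (A low score certifies a small and accurate tree).** *There is an absolute constant $C_0$ such that the following holds if $a\ge C_0\sqrt d$. With probability at least $1-\delta$, every proper tree satisfies*
$$\mathcal E(T)+|T|\le C\sqrt d\,\Big(W(T)-nR^*+C\sqrt{n\ln(2/\delta)}\Big).$$

*Proof.* See Appendices A.2–A.4.

The order $\sqrt d$ has the following explanation. In a cell with $m$ noisy cases, choosing the best of $d$ splits hides about $\sqrt{m\ln d}$ errors. Peeling as in Example 1 can reduce the penalty for this to $O(a)$. However, a box can separate iid points with random labels only up to $m\approx d/\ln d$. The two logarithms cancel, and overfitting pays only if $a\lesssim\sqrt d$.

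**Theorem 2 (Risk and size after pruning).** *Let $a\ge C_0\sqrt d$ and*
$$\varepsilon_n=\min_{T\preceq T_0}\Big[(\hat R(T)-R^*)_++\sqrt{a|T|/n}\Big]+\sqrt{\ln(2/\delta)/n}.$$
*For every distribution and growth rule, with probability at least $1-\delta$,*
$$|\hat T|\le C\sqrt d\,\varepsilon_n n,\qquad R(\hat T)-R^*\le C\sqrt d\,\varepsilon_n\ln(2d+1/\varepsilon_n).$$
*In particular, $\alpha$ is safe, and $|\hat T|/n\to0$ in probability under adequate growth.*

*Proof.* See Appendix A.5.

### 4.2 Unsafe certainty factors

If $Y$ is independent of $X$, every growth rule is adequate, since the root is a pruning. For fixed $d$ and $a\ge C_0\sqrt d$, Theorem 2 then gives $O(\sqrt n)$ leaves. Larger certainty factors can fail even in this case.

**Theorem 3 (Failure on pure noise).** *Let $d$ exceed an absolute constant, and let $a\le\sqrt d/100$. There are a distribution with $Y$ independent of $X$, a growth rule, and a number $c>0$ such that, with probability tending to one,*
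$$|\hat T|\ge cn\qquad\text{and}\qquad R(\hat T)\ge R^*+c.\tag{2}$$

*Proof.* See Appendix A.6.

That growth rule is built for the proof. With one feature, both regimes occur for a standard rule.

**Theorem 4 (Information gain with one feature).** *Let $d=1$. Grow $T_0$ by maximizing information gain, with thresholds at sample values, until each leaf is pure or contains a single feature value.*

1. *If $a\ge C_0$, then $R(\hat T)\to R^*$ and $|\hat T|/n\to0$ in probability for every distribution.*
2. *If $\alpha=0.25$, $X$ is uniform on $[0,1]$, and $Y\sim\mathrm{Bernoulli}(0.49)$ is independent of $X$, then (2) holds for some $c>0$ with probability tending to one.*

*Proof.* See Appendix A.7.

Adding constant features shows that $\alpha=0.25$ is unsafe in every dimension. Together with Theorems 2 and 3, this gives
$$\sup\{\ln(1/\alpha):\ \alpha\text{ is unsafe in dimension }d\}=\Theta(\sqrt d).$$

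## 5 Conclusions

Error-based pruning is consistent with a certainty factor that does not shrink with the sample. To be safe for all adequate growth rules, the factor must shrink with the dimension, as $\exp(-\Theta(\sqrt d))$.

Our constant $C_0$ is very large, so we determine the order of the threshold but not a practical setting. We treat binary labels and numeric features. The positive results allow any stopping rule, while the negative ones use growth without a minimum leaf size. The threshold for a particular greedy rule in high dimension may be smaller and remains open.

## A Proofs and derivations

Let $\lambda=1+\ln d$. We fix $1\le u\le n/6$ and put $\rho=\sqrt{nu}\ge u$. "With high probability" means with probability at least $1-C\exp(-u)$. Theorems 1 and 2 follow with $u=\ln(C/\delta)$. If that value exceeds $n/6$, both are trivial after enlarging their constants. Auxiliary trees may have empty leaves and infinite thresholds.

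### A.1 Proof of Lemma 1

**Step 1: Wilson's root.** The root $\omega=\omega_b(k,e)$ lies in $[e,k]$ and is nondecreasing in $b$ and $e$. Put $x=\omega-e$. The defining equation gives $x^2\le b(e+x)$, so $x\le\sqrt{be}+b$. It also gives $k-\omega=kx^2/(b\omega)\le k^2/b$.

Let $e\le k/2$. If $\omega\ge3k/4$, then $x\ge k/4$. Otherwise $x^2\ge b(e+x)/4$, so $x\ge(\sqrt{be}+b)/6$. Moreover, $k\ge a/8$ implies $\sqrt{ae}+a\le10k$. Hence claims 2 and 3 hold for any score that is at least $\omega_{a/2}(k,e)$.

**Step 2: Wilson and hybrid scores.** The normal distribution function satisfies $\exp(-t^2)\le\Phi(-t)\le\exp(-t^2/2)$ for $t\ge2$. So $a\le z^2\le2a$, and Step 1 proves all claims for Wilson's score. It also covers the hybrid score with $e\ge1$, because then $\frac12+\sqrt{2a(e+1/2)}\le2\sqrt{ae}$.

**Step 3: Exact score.** Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $1\le e<k$, the inequality of [21] states
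$$\Pr[\mathrm{Bin}(k,U)\le e]\ge\Phi\Big(\mathrm{sgn}(e-kU)\sqrt{2k\,\mathrm{kl}(e/k,U)}\Big).$$
Thus $\psi>e$ and $k\,\mathrm{kl}(e/k,U)\ge z^2/2\ge a/2$. For $e=0$ we have $k\,\mathrm{kl}(0,U)=a$. Since $\mathrm{kl}(q,U)\le(U-q)^2/(U(1-U))$, we obtain $\psi\ge\omega_{a/2}(k,e)$. Chernoff's bound gives $(\psi-e)^2\le2a\psi$, which implies claim 1. ∎

### A.2 Deviations over the leaves of a tree

To *contract* a tree to a nonempty set of its leaves, repeatedly delete one of the other leaves and replace its parent by its sibling. The result has exactly one leaf $\ell'\supseteq\ell$ for each retained leaf $\ell$.

**Lemma 2 (Rounding).** *Let $\nu$ be a finite measure on $\mathbb R^d$ and $h>0$. There is a countable set of codes $\gamma$, each with a tree $T_\gamma$, a set $D_\gamma$ and a length $H(\gamma)$, such that $\sum_\gamma\exp(-H(\gamma))\le1$ and the following holds. Every tree $T$ with $L$ leaves has a code for which $T_\gamma$ has the same shape, every $x\notin D_\gamma$ reaches corresponding leaves in both trees, and*
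$$\nu(D_\gamma)\le Lh,\qquad H(\gamma)\le C\lambda L+2\sum_{\ell\in T}\ln(1+\nu(\ell)/h).$$

*Proof.* A code consists of a shape, and a feature $j$ and an integer $r$ at each internal node. We decode from the root. At a node with decoded cell $B$, put
$$F(t)=\nu(B\cap\{x_j\le t\}),\qquad t_r=\inf\{t:F(t)\ge rh\},\qquad \bar r=\lfloor\nu(B)/h\rfloor,$$
with $\inf\emptyset=\infty$. The integer $r\in\{0,\dots,\bar r\}$ selects the threshold $t_r$. It also adds to $D_\gamma$ the strip $B\cap\{t_r<x_j<t_{r+1}\}$, which has mass at most $h$.

We encode a true threshold $t$ by $r=\lfloor F(t)/h\rfloor$. Points of $B$ outside the strip are then routed in the same way by $t$ and $t_r$, and $rh\le F(t_r)<(r+1)h$.

Define
$$\exp(-H(\gamma))=(8d)^{-L}\prod_{\text{internal nodes}}\tfrac14\big(1+\min\{r,\bar r-r\}\big)^{-2}.$$
The factors at each node sum to less than one over $r$, and there are at most $(4d)^{L-1}$ shapes with features. So the total weight is at most one.

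Let $b(B)=2+\nu(B)/h$. For the children $B_1,B_2$ of $B$,
$$1+\min\{r,\bar r-r\}\le\min\{b(B_1),b(B_2)\}\le 2\,b(B_1)b(B_2)/b(B).$$
The product of the right sides telescopes to at most $2^L\prod b(\tilde\ell)$, where $\tilde\ell$ is the leaf of $T_\gamma$ corresponding to $\ell$. Finally,
$$\ln b(\tilde\ell)\le\ln2+\ln(1+\nu(\ell)/h)+\nu(\tilde\ell\cap D_\gamma)/h,$$
and the last terms sum to at most $L$. ∎

We need a leaf-wise bound like those of [13, 19], but without dependence on depth. We derive it by chaining with a final bracket, a standard technique [17].

**Lemma 3 (Leaf-wise deviations).** *Let $(X_i,Z_i)$ be iid with $|Z_i|\le1$. Suppose that $n\mathbb E[|Z|1_A(X)]\le\nu(A)\le n$ for all $A$. Put $S(g)=\sum_iZ_ig(X_i)-n\mathbb E[Zg(X)]$ and $S(A)=S(1_A)$. With high probability, every tree satisfies*
$$\sum_\ell|S(\ell)|\le C\sum_\ell\big(\sqrt{\lambda\nu(\ell)}+\lambda\big)+C\rho.$$

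*Proof.* **Step 1: The event.** Let $h_j=16^j\lambda$, and let $J\ge0$ be the least index with $h_J\ge\nu(\mathbb R^d)+\lambda$. At each level $0\le j\le J$, consider the codes of resolution $h_j$ with a sign on each leaf. Give the resulting $\pm1$-valued function the cost $H(\gamma)+|T_\gamma|+J-j+1$. Also include the zero function, at cost $J-j+1$. The sum of $\exp(-\text{cost})$ is at most 2.

By Bernstein's inequality and a union bound, with high probability all pairs of these functions satisfy
$$|S(g-g')|\le C\big(\sqrt{\nu(g\ne g')\,t}+t\big),\qquad t=\mathrm{cost}(g)+\mathrm{cost}(g')+u.\tag{3}$$
By an exponential moment bound, with high probability all codes of level 0 also satisfy
$$\sum_i|Z_i|1_{D_\gamma}(X_i)\le2\nu(D_\gamma)+H(\gamma)+u.\tag{4}$$

**Step 2: The chain.** Fix a tree and a function $g=\sum_\ell\pm1_\ell$. Put
$$v_\ell=\nu(\ell)+\lambda,\qquad\varphi(x)=\min\{x,x^{1/4}\},\qquad q_j=\sum_\ell\varphi(v_\ell/h_j).$$
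The $q_j$ are nonincreasing. Since $\varphi$ is subadditive, $q_j\ge2^{J-j}/16$.

Contract the tree to its leaves with $v_\ell\ge h_j$, round at resolution $h_j$, and keep the signs. Call the result $g_j$, with $g_j=0$ if no leaf qualifies. If $L_j$ leaves are retained and mass $\tau_j$ is discarded, then $L_j+\tau_j/h_j\le q_j$. For each retained leaf,
$$\ln(1+\nu(\ell')/h_j)\le4(v_\ell/h_j)^{1/4}+\nu(\ell'\setminus\ell)/h_j.$$
Lemma 2 therefore gives $\nu(g\ne g_j)\le h_jq_j$ and $\mathrm{cost}(g_j)\le C\lambda q_j$.

**Step 3: Summation.** Let $j^*$ be the least $j\le J$ with $\lambda q_j\le u$, or $J$ if there is none. By (3), $|S(g_{j^*})|$ is at most $C\rho$ in the first case and at most $C\sqrt{\lambda h_J}\,q_J$ in the second. For $j<j^*$, (3) gives $|S(g_j-g_{j+1})|\le C\sqrt{\lambda h_j}\,q_j$.

No leaf is discarded at level 0, so (4) gives $|S(g-g_0)|\le C(\lambda q_0+u)$. Summing two geometric series yields $\sum_j\sqrt{h_j}\,\varphi(v/h_j)\le4\sqrt v$. Hence $|S(g)|\le C\sum_\ell\sqrt{\lambda v_\ell}+C\rho$. Choose the signs to match those of the $S(\ell)$. ∎

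From now on, let $w(A)=n\mathbb E[\beta(X)1_A(X)]$ be the *noise mass* of $A$. For $y\in\{0,1\}$, define
$$Z_i^y=\frac{1\{Y_i=y\}\,\beta(X_i)}{\Pr[Y=y\mid X=X_i]}\in[0,1],$$
with $0/0=0$. Its conditional mean given $X_i$ is $\beta(X_i)$. Put
$$S(A)=\sum_{X_i\in A}(Y_i-\eta(X_i)),\qquad S^y(A)=\sum_{X_i\in A}Z_i^y-w(A).$$

Apply Lemma 3 with $\nu=w$ to $(Y-\eta(X))/2$, $Z^0$ and $Z^1$. Taking $y$ to be the minority label shows $w(\ell)\le e_\ell+|S^0(\ell)|+|S^1(\ell)|$. So for every $K>0$,
$$\sqrt{\lambda w(\ell)}\le\sqrt{\lambda e_\ell}+K\lambda+(|S^0(\ell)|+|S^1(\ell)|)/K.$$
For a large constant $K$, the last term can be moved to the left side. With high probability, every tree then satisfies
$$\sum_\ell\Big(|S(\ell)|+|S^0(\ell)|+|S^1(\ell)|+\sqrt{\lambda w(\ell)}\Big)\le C\sum_\ell\big(\sqrt{\lambda e_\ell}+\lambda\big)+C\rho.\tag{5}$$

### A.3 Boxes cannot separate noise

In this subsection, $d$ exceeds a large absolute constant. Put $s=d^{0.6}$ and $V=320d/\lambda$.

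**Lemma 4 (One cell).** *Fix $40d$ points in $\mathbb R^d$, with repetitions allowed. Independently, mark each point 0 with probability $1/\lambda$, mark it 1 with probability $1/\lambda$, and otherwise leave it unmarked. With probability at least $1-\exp(-2s)$, every box satisfies*
$$\#\{\text{points marked 0 outside the box}\}+\#\{\text{points marked 1 inside the box}\}\ge s.$$

*Proof.* Sort the points by each coordinate in both directions, breaking ties arbitrarily. The points outside a box form a union $E$ of prefixes, one from each of these $2d$ orders. It suffices to treat sets $E$ with fewer than $s$ points marked 0.

**Step 1: Removing long prefixes.** We use a fingerprint argument in the style of [9]. Let $k=\lceil s\rceil$ and $b=\lceil\lambda^3\rceil$. The family $\mathcal A$ of unions of at most $k$ prefixes has at most $(80d^2+1)^k\le\exp(5\lambda k)$ members. By Chernoff's bound, except with probability $\exp(5\lambda k-k\lambda^2/8)$, each member with at least $kb$ points contains at least $s$ points marked 0. Assume this event.

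Start from $A=\emptyset$. While one of the prefixes forming $E$ has more than $b$ points outside $A$, add it to $A$. Since $A\subseteq E$, this stops before $k$ steps, with $A\in\mathcal A$ and $|A|<kb\le d$.

**Step 2: Shielded points.** Fix any $A\in\mathcal A$ with $|A|\le d$. For each order, list its first $b$ points outside $A$. At most $2d$ points appear in more than $b$ lists. Delete these from all lists, without refilling the lists. Let $F$ consist of the points that are not in $A$, were not deleted, and are not first in any remaining list. Then $|F|\ge35d$.

Call $x\in F$ *shielded* if, in every list containing it, some earlier point is marked 0. Let $M_A$ count the shielded points marked 1.

The conditions for the different lists are increasing in the marks 0 and do not involve the mark of $x$. By Harris's inequality [7], increasing events of independent variables are positively correlated. If $x$ has $i_j(x)\ge1$ predecessors in list $j$, it therefore contributes to $M_A$ with probability at least
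$$\frac1\lambda\prod_{j:\,x\in\text{list }j}\big(1-\exp(-i_j(x)/\lambda)\big).$$
Summed over $x\in F$, the negative logarithms of these products are at most
$$2d\int_0^\infty-\ln(1-\exp(-t/\lambda))\,dt=\pi^2d\lambda/3\le3.5\,d\lambda.$$
Jensen's inequality gives $\mathbb EM_A\ge(35d/\lambda)\exp(-\lambda/10)\ge d^{0.9}/\lambda$.

Changing one mark changes $M_A$ by at most $b^2+1$. By the bounded differences inequality [14],
$$\Pr\big[M_A<d^{0.9}/(2\lambda)\big]\le\exp\big(-d^{0.8}/(C\lambda^{14})\big).$$
We take a union bound over $\mathcal A$. For large $d$, the total failure probability of both steps is at most $\exp(-2s)$.

**Step 3: Counting.** Take the set $A$ built from $E$ in Step 1. A shielded point in $E$ lies in one of the prefixes forming $E$. That prefix has at most $b$ points outside $A$, so the point is in the corresponding list. It thus has a predecessor in that list that is marked 0 and lies in $E$.

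Each listed point precedes at most $b^2$ points in total. So $E$ contains at most $sb^2$ shielded points, and the box contains at least $d^{0.9}/(2\lambda)-sb^2\ge s$ points marked 1. ∎

A *box rule* predicts one label inside a box and the other label outside. Let $\mathrm{err}(B)$ be the least number of errors of a box rule on the training cases in $B$.

**Lemma 5 (All trees).** *With high probability, every tree satisfies*
$$\sum_{\ell:\,w(\ell)\ge V}(s-\mathrm{err}(\ell))_+\le C\sum_\ell\big(\sqrt{w(\ell)}+\lambda\big)+Cu.$$

*Proof.* Extend the sample to an infinite iid sequence and draw an independent $n'\sim\mathrm{Poisson}(n/2)$. Retain each case $i\le n'$ independently with probability $Z_i^{Y_i}$. The retained cases with labels 0 and 1 form independent Poisson processes, each of intensity $w/2$. They are all training cases except with probability $\exp(-n/6)\le\exp(-u)$. Let $\Pi(A)$ count the retained cases in $A$.

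Call a set $B$ *bad* if $w(B)\ge V/2$ and some box rule makes fewer than $s$ errors on its retained cases. For a fixed $B$ of this mass, these cases can be generated by marking a Poisson process of intensity $\lambda w/2$ as in Lemma 4. Its mean number of points in $B$ is at least $80d$, so it has at least $40d$ points except with probability $\exp(-10d)$. Apply Lemma 4 to $40d$ of them, once for each orientation of the labels. This gives $\Pr[B\text{ is bad}]\le\exp(-s)$. These events are independent for disjoint sets.

Use the codes of Lemma 2 for $\nu=w$ and $h=1$. If $K_\gamma$ counts the bad leaves of $T_\gamma$, then $\mathbb E\exp(sK_\gamma)\le2^{|T_\gamma|}$. Also $\mathbb E\exp(\Pi(D_\gamma))\le\exp(2w(D_\gamma))$. So with high probability, all codes satisfy
$$sK_\gamma\le|T_\gamma|+H(\gamma)+u,\qquad\Pi(D_\gamma)\le2w(D_\gamma)+H(\gamma)+u.$$

Now round a tree, and let $\ell$ be a leaf with $w(\ell)\ge V$ and rounded version $\tilde\ell$. If $w(\tilde\ell)<V/2$, then $w(\ell\cap D_\gamma)\ge V/2\ge s$. Otherwise, either $\tilde\ell$ is bad or $\mathrm{err}(\ell)+\Pi(\tilde\ell\cap D_\gamma)\ge s$. In all cases,
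$$(s-\mathrm{err}(\ell))_+\le w(\ell\cap D_\gamma)+s\,1\{\tilde\ell\text{ is bad}\}+\Pi(\tilde\ell\cap D_\gamma).$$
Sum over these leaves, and use Lemma 2 with $\ln(1+x)\le\sqrt x$. ∎

### A.4 Proof of Theorem 1

Let $\kappa\ge4$ be a large absolute constant, chosen in Step 5. Until then, the constants $C$ do not depend on $\kappa$. Choose $d_0$ so that Appendix A.3 applies and $\lambda^2d^{-0.05}\le1/\kappa$ for all $d\ge d_0$. Set $C_0=2\kappa\sqrt{d_0}$. By appending constant features, we may assume $d\ge d_0$ and $a\ge2\kappa\sqrt d$.

Put $\theta=\lambda/\sqrt d\le1/\kappa$. We work on the events of (5) and Lemma 5, and fix a proper tree $T$.

**Step 1: Removing tiny leaves.** Call a leaf *tiny* if $n_\ell\le\kappa\lambda$. Call any other leaf *medium* if $n_\ell\le a/8$, and *large* otherwise. By Lemma 1, a tiny leaf has score at least $(1-\theta)n_\ell$. Write $\beta_i=\beta(X_i)$ and
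$$\Gamma=W(T)-\sum_i\beta_i.$$
We will show
$$\mathcal E(T)+|T|\le C\sqrt d\,(\Gamma+C\rho).\tag{6}$$
This suffices, since Hoeffding's inequality gives $\sum_i\beta_i\ge nR^*-\rho$ with high probability.

If all leaves are tiny, then $\Gamma\ge n/4$ and (6) holds. Otherwise, contract $T$ to its medium and large leaves, and call the result $T'$. Let $N_\ell$ count the cases in $\ell'\setminus\ell$. Each case in a tiny leaf is counted exactly once. Hence $\Gamma\ge\sum_\ell\sigma_\ell$, where the sum is over the retained leaves and
$$\sigma_\ell=\psi(n_\ell,e_\ell)+(1-\theta)N_\ell-\sum_{X_i\in\ell'}\beta_i.$$

**Step 2: The contribution of one leaf.** For a medium leaf, Lemma 1 and $\beta_i\le1/2$ give $\sigma_\ell\ge(n_\ell+N_\ell)/4$.

Let $\ell$ be large, with label $y$. For $X_i\in\ell'$, put $I_i=1\{Y_i\ne y\}$, and let $\mu_i\ge\beta_i$ be the probability of label $1-y$ at $X_i$. Define
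$$x_\ell=\sum_{X_i\in\ell}(\mu_i-\beta_i),\qquad g_i=1-I_i+\mu_i-\beta_i,\qquad G_\ell=\sum_{X_i\in\ell'\setminus\ell}g_i.$$
We will use three lower bounds on $g_i$:
$$g_i\ge1-I_i,\qquad g_i\ge\tfrac12-(I_i-\mu_i),\qquad g_i\ge\tfrac12(1-Z_i^{1-y}).\tag{7}$$
Only the third needs a comment. If $I_i=1$, then $g_i=\mu_i(1-Z_i^{1-y})$, and either $Z_i^{1-y}=1$ or $\mu_i>1/2$.

Expanding the definitions shows
$$e_\ell+N_\ell-\sum_{X_i\in\ell'}\beta_i=x_\ell+G_\ell+\sum_{X_i\in\ell'}(I_i-\mu_i).$$
The last sum equals $\pm S(\ell')$. By Lemma 1,
$$\sigma_\ell\ge(\sqrt{ae_\ell}+a)/40+x_\ell+G_\ell-|S(\ell')|-\theta N_\ell.$$

Now define
$$Q=\sum_{\text{medium}}(n_\ell+N_\ell)+\sum_{\text{large}}\big(\sqrt{ae_\ell}+a+x_\ell+G_\ell\big),$$
$$N=\sum_{\text{large}}N_\ell,\qquad\Xi=\sum_{\text{medium, large}}\big(\sqrt{\lambda(e_\ell+N_\ell)}+\lambda\big).$$
The minority count in $\ell'$ is at most $e_\ell+N_\ell$. So the right side of (5) for $T'$ is at most $C(\Xi+\rho)$, and
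$$\Gamma\ge Q/40-\theta N-C(\Xi+\rho).\tag{8}$$
Medium leaves have $n_\ell>\kappa\lambda$. For large leaves, use $\sqrt{\lambda N_\ell}\le\theta N_\ell+\sqrt d$ and $\lambda\le\sqrt d\le a/\kappa$. These facts give
$$\Xi\le\theta N+CQ/\sqrt\kappa.\tag{9}$$

**Step 3: Few leaves carry much noise.** Call a large leaf *heavy* if $w(\ell')\ge V$, and let $L_H$ be the number of heavy leaves. Consider the rule that predicts $y$ in the box $\ell$ and $1-y$ outside it. By the first bound in (7), $\mathrm{err}(\ell')\le e_\ell+G_\ell$. Therefore
$$s\le(s-\mathrm{err}(\ell'))_++\sqrt{se_\ell}+G_\ell.$$
Sum over the heavy leaves, and apply Lemma 5 and (5) to $T'$. We obtain $sL_H\le C(\Xi+\rho)+(1+\sqrt{s/a})\,Q$. Since $s=d^{0.6}$ and $a\ge\sqrt d$,
$$L_H\le Cd^{-0.55}(Q+\Xi+\rho).\tag{10}$$

**Step 4: Few cases are peeled off.** For a large leaf that is not heavy, the third bound in (7) gives
$$N_\ell\le2G_\ell+V+|S^{1-y}(\ell')|.$$
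For a heavy leaf, the second bound gives
$$N_\ell\le2G_\ell+2|S(\ell'\setminus\ell)|.$$

Refine $T'$ by cutting each heavy $\ell'$ along the faces of $\ell$. This divides it into $\ell$ and at most $2d$ other boxes. Applying (5) to the refined tree and using Cauchy–Schwarz yields
$$\sum_{\text{heavy}}|S(\ell'\setminus\ell)|\le C\big(\Xi+\sqrt{d\lambda L_HN}+d\lambda L_H+\rho\big).$$
There are at most $Q/a$ large leaves. We sum the bounds on $N_\ell$ and absorb the square root by the AM–GM inequality:
$$N\le C\Big(Q+\frac{d}{\lambda a}Q+d\lambda L_H+\Xi+\rho\Big).$$
Multiplying by $\theta$ and inserting (10) gives
$$\theta N\le C\Big(\theta+\frac{\sqrt d}{a}+\lambda^2d^{-0.05}\Big)(Q+\Xi+\rho)\le\frac C\kappa(Q+\Xi+\rho).\tag{11}$$

**Step 5: Conclusion.** For large $\kappa$, (9) and (11) imply $\theta N+\Xi\le C(Q+\rho)/\sqrt\kappa$. Choose $\kappa$ so large that $\theta N\le Q+\rho$ and that (8) yields $\Gamma\ge Q/80-C\rho$.

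Each case in a tiny or medium leaf adds at most one to $\mathcal E(T)$ and accounts for at most one leaf. Hence
$$\mathcal E(T)+|T|\le2Q+2N\le4\sqrt d\,(Q+\rho),$$
which proves (6). ∎

### A.5 Proof of Theorem 2

Lemma 1 gives $\psi(k,e)\le e+4\sqrt{ak}$. By Cauchy–Schwarz, $W(T)\le n\hat R(T)+4\sqrt{an|T|}$. So (1) and Theorem 1 give
$$\mathcal E(\hat T)+|\hat T|\le C\sqrt d\,\varepsilon_nn.\tag{12}$$

It remains to pass to the true risk. Use Lemma 2 with $\nu(A)=n\Pr[X\in A]$ and $h=1$, and attach labels to the leaves of each code. Put $f_\gamma=\phi_{T_\gamma}1_{D_\gamma^c}$. If $\gamma$ is the labelled code of $T$, then $f_\gamma\le\phi_T\le f_\gamma+1_{D_\gamma}$.

Since $f_\gamma\in[0,1]$, we have $\mathbb E\exp(-\sum_if_\gamma(X_i))\le\exp(-n\mathbb Ef_\gamma/2)$. So with high probability, all labelled codes satisfy
$$n\mathbb Ef_\gamma/2\le\sum_if_\gamma(X_i)+H(\gamma)+|T_\gamma|+u.$$
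By concavity of the logarithm, every tree with $L$ leaves then satisfies
$$n(R(T)-R^*)\le2\mathcal E(T)+CL\big(\lambda+\ln(1+n/L)\big)+2u.$$
The right side increases with $L$. Inserting (12) proves the risk bound. Under adequate growth, $\varepsilon_n\to0$ in probability for $\delta=1/n$, which proves the last claim. ∎

### A.6 Proof of Theorem 3

**Lemma 6 (A score below the Bayes error).** *Let $Y\sim\mathrm{Bernoulli}(p)$ be independent of $X$, with $p<1/2$. Let the first feature be uniform on $[0,1]$, and let the others be finitely valued and independent of it. Suppose that all thresholds of $T_0$ on the first feature are sample values. If $W(T_0)\le(p-\varepsilon)n$ with probability tending to one, for some $\varepsilon>0$, then so does (2) hold, for some $c>0$.*

*Proof.* All statements below hold with probability tending to one. By (1), $n\hat R(\hat T)\le W(\hat T)\le(p-\varepsilon)n$. Lemma 3 with $u=\ln n$ shows that every tree makes at least
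$$pn-C\big(\sqrt{\lambda n|T|}+\lambda|T|+\sqrt{n\ln n}\big)$$
training errors. Hence $|\hat T|=\Omega(n)$.

There are $pn+o(n)$ cases with label 1, so $\hat T$ predicts 1 on at least $\varepsilon n/2$ cases. For each of them, it also predicts 1 on the whole spacing to its left in the first feature, with the other features held fixed. The fraction of uniform spacings shorter than $\varepsilon/(4n)$ tends to $1-\exp(-\varepsilon/4)<\varepsilon/4$. So these spacings have total length at least $\varepsilon^2/16$.

Let $\pi_0>0$ be the least probability of a possible value of the vector of other features. Then
$$R(\hat T)-p=(1-2p)\Pr[\hat T(X)=1]\ge(1-2p)\,\pi_0\,\varepsilon^2/16.\qquad∎$$

**The distribution.** Let $k=\lfloor(d-1)/2\rfloor$, $m=\lfloor k/(6\ln k)\rfloor$ and $p=1/2-1/m$. Take one uniform feature, $k$ fair bits, and $k$ *sparse* bits with mean $1/m$. Any remaining feature is constant. All features and $Y\sim\mathrm{Bernoulli}(p)$ are independent. The sparse bits play the role of the hash positions in a Bloom filter [1].

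**The growth rule.** Cut the sample along the uniform feature into blocks of $m$ consecutive cases. Leave an incomplete last block as a leaf. A sparse bit *isolates* a case if it equals 1 there and 0 on the rest of the block. This has probability at least $1/(3m)$. So some case in a block has no isolating bit with probability at most $m\exp(-k/(3m))\le1/m$. Leave such a block as a leaf, with score at most $m$.

For each fair bit $j$, put $U_j=\sum_i(2Y_i-1)(2X_{ij}-1)$, summed over the block. In every remaining block, split on the bit that maximizes $|U_j|$, skipping the split if one side is empty. The two sides contain at most $(m-\max_j|U_j|)/2$ minority cases in total. Cut these off one at a time with their isolating bits.

**The score.** For all three scores and all $\alpha<1/2$, a singleton costs at most 1 and a pure leaf at most $2a$. The expected score of a block is therefore at most
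$$m/2-\tfrac12\mathbb E\max_j|U_j|+4a+1.$$

The $U_j$ are independent sums of $m$ random signs. For $|r|<m$ with the parity of $m$, Stirling's bounds give $\Pr[U_j=r]\ge\exp(-r^2/m)/\sqrt{2m}$. For the least such $r\ge\frac12\sqrt{m\ln k}$, this is at least $1/k$ when $d$ is large. Since $m\ln k\sim d/12$, for large $d$ we get
$$\mathbb E\max_j|U_j|\ge\tfrac12(1-\exp(-1))\sqrt{m\ln k}\ge\sqrt d/12.$$
With $a\le\sqrt d/100$ and $d$ large, the expected block score is at most $m/2-2=m(p-1/m)$. The block scores are iid. By the law of large numbers, Lemma 6 applies with $\varepsilon=1/(2m)$. ∎

### A.7 Proof of Theorem 4

**Part 1.** By Theorem 2, it suffices to show that the growth rule is adequate. We use an impurity-gain argument in the spirit of [10]. Fix $\varepsilon>0$ and a classifier $f$ with $R(f)\le R^*+\varepsilon$ that is constant on each of $J$ intervals partitioning $\mathbb R$. Let $T^{(k)}$ be $T_0$ cut at depth $k$. For a leaf $B$ of $T^{(k)}$ with label mean $\bar Y_B$, put
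$$\Delta_B=\max_t\Big|\sum_{X_i\in B,\ X_i\le t}(Y_i-\bar Y_B)\Big|.$$

On $B$, the classifier $f$ makes at least $e_B-2J\Delta_B$ errors. It makes at least $e_B$ errors if $B$ meets only one of the intervals, and at most $J$ leaves meet more than one. Hence
$$n\big(\hat R(T^{(k)})-\hat R(f)\big)\le2J^2\max_B\Delta_B.$$

Consider the total entropy $\sum_Bn_B\,\mathrm{Ent}(\bar Y_B)\in[0,n\ln2]$. If $\Delta_B>0$, then $B$ is split. By Pinsker's inequality, the best split lowers the total entropy by at least $2\Delta_B^2/n$. So each depth with $\hat R(T^{(k)})>\hat R(f)+\varepsilon$ lowers it by at least $\varepsilon^2n/(2J^4)$.

Some $k\le2J^4/\varepsilon^2$ therefore has $\hat R(T^{(k)})\le\hat R(f)+\varepsilon$. This pruning has bounded size, and $\hat R(f)\to R(f)$. Since $\varepsilon$ is arbitrary, the rule is adequate.

**Part 2.** A split of maximal information gain in an impure node always falls between two cases with different labels [5]. Indeed, the total entropy is strictly concave as the cut moves along a run of equal labels. The leaves of $T_0$ are thus the maximal runs.

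Put $v=p(1-p)$ with $p=0.49$. Divided by $n$, the numbers of runs of length 1, 2, and at least 3 converge to
$$v\le\tfrac14,\qquad2v^2\le\tfrac18,\qquad v-2v^2\le\tfrac18.$$
The exact and hybrid scores of a pure leaf are $k(1-4^{-1/k})$. This equals $3/4$ for $k=1$, equals 1 for $k=2$, and is always at most $\ln4$. Wilson's score of a pure leaf is at most $z^2<0.46$. In all three cases, almost surely,
$$\limsup_n\frac{W(T_0)}n\le\frac3{16}+\frac18+\frac{\ln4}8<0.487<p.$$
Lemma 6 completes the proof. ∎
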